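\documentclass[]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{B.\arabic{lem}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\aut}{\mathrm{aut}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bD}{\mathbf{D}}

\title{Tree Moments Determine What Can Be Learned About a High-Dimensional Semi-Supervised Mixture Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When a treatment affects patients differently, the treated responses can be modeled as a mixture of shifts of an unknown control distribution. If the dimension $d$ of the response is much larger than the number $n$ of patients, neither the directions of the shifts nor the identities of the responders can be recovered. We determine what can still be learned when the shifts are bounded and span a subspace of fixed dimension. The answer is a family of moments indexed by trees. The sample size needed to tell two effect distributions apart, in unknown orientation, has exact order $d^{j/(j+1)}$, where $j$ is the number of edges of the smallest tree whose moments differ. If no tree separates two distinct distributions, the order is $d$. Moment estimators attain the sublinear orders without a parametric model for the controls. For normal controls and $n\le d^{1-\epsilon}$, we find the limiting total variation distance between any two such mixtures. As a consequence, with $L$ positively aligned responder subgroups, the fraction of responders can be estimated consistently if and only if $n/d^{2L/(2L+1)}\to\infty$.
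\end{abstract}

\section{Introduction}

A trial with a control arm and a treatment arm often includes treated patients on whom the treatment has no effect. For a scalar response with control distribution $F$, Jeske and Yao$^{1}$ describe the treatment arm by
\begin{equation}
G(u)=(1-\theta)F(u)+\theta F(u-\delta), \label{two}
\end{equation}
and estimate the responder fraction $\theta$ and the shift $\delta$ from two moments. Lubich, Jeske and Yao$^{2}$ derive confidence intervals from these estimators. They study how large a trial must be for the intervals to be informative, and they ask whether the method of moments can be improved.

One of their motivating applications is group fMRI,$^{3}$ where a patient contributes a vector whose dimension $d$ far exceeds the number of patients. We take up both questions in that setting, and we allow the effect to vary among responders. We observe independent iid samples $X_1,\dots,X_m$ from $F$ and $Y_1,\dots,Y_n$ from $G$ on $\R^d$, with $m\ge n$, where
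\begin{equation}
Y\overset{d}{=}X+UD,\qquad X\sim F\ \text{ and }\ D\sim H\ \text{ independent}. \label{mod}
\end{equation}
The effect distribution $H$ belongs to the set $\mathcal H$ of all distributions on the closed ball of radius $R$ in $\R^k$. The $d\times k$ matrix $U$ has orthonormal columns and is unknown. The control distribution is also unknown, subject only to the sub-Gaussian bound
\begin{equation}
\big(E|\langle X-EX,u\rangle|^p\big)^{1/p}\le\sigma\sqrt p\qquad\text{for all unit vectors $u$ and all $p\ge2$}. \label{subg}
\end{equation}
The numbers $k$, $R$ and $\sigma\ge1$ are fixed. The responder fraction is $\theta=P(D\neq0)$. The vector version of \eqref{two} is the case in which $UD$ takes only the values $0$ and $\delta$.

Estimating the distribution of $UD$, or classifying patients, requires $n$ to be at least of order $d$.$^{4,5}$ Our objective is to describe what a smaller trial reveals about $H$. We attach a moment $t_T(H)$ to each tree $T$. The moment of a tree with $j$ edges becomes estimable when $n$ passes $d^{j/(j+1)}$, and our main result is that \emph{nothing else does}. Between two consecutive thresholds in the list $d^{1/2},d^{2/3},d^{3/4},\dots$, no procedure can distinguish two effect distributions that share the tree moments available so far. At the thresholds we obtain the exact limiting error of the best test for normal controls.

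The first threshold is classical, since it concerns the squared length of a mean.$^{6,7}$ The closest earlier work on the others is by Kong and Valiant,$^{8}$ who estimate the unexplained variance of a linear regression from $o(d)$ observations and give lower bounds for that problem. They average products of inner products along paths and obtain the same error orders as we do. Our estimators carry their idea over to trees. For spiked matrices tested against pure noise with $n\asymp d$, the log-likelihood ratio has a normal limit governed by cycles.$^{9,10}$ For graphs tested against the Erd\H{o}s--R\'enyi model, stars and short cycles are optimal among constant-degree polynomials in several families,$^{11,12}$ and Wee and Mao$^{13}$ find the exact testing error for planted matchings through an expansion dominated by trees. Tests between two structured models have been analyzed within the class of low-degree polynomials.$^{14,15}$

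Our lower bounds apply to all tests and to every pair of effect distributions, including pairs that are both far from pure noise. The proof uses the leave-one-out, or cavity, method.$^{16}$ Tree expansions of leave-one-out recursions, and the asymptotic orthogonality of their terms, are familiar from message passing.$^{17,18,19}$ The additional step here is to show that one such recursion approximates the law of the entire sample in total variation.

Section 2 introduces the tree moments. Section 3 gives their estimators and the main theorems. Section 4 derives optimal estimators and confidence intervals for the responder fraction. Sections 5 and 6 contain a summary and open questions, and the proofs are in the appendices.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. Constants $c,C>0$ may depend on fixed quantities such as $k,R,\sigma$, a tree, or the order of a moment. They never depend on $m,n,d,F,U$, and they depend on the effect distributions only where this is stated.

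\subsection{Identifiability}

The ratio of the moment generating functions of $G$ and $F$ determines the law of $UD$. Hence $H$ is identified up to an orthogonal transformation of $\R^k$. We call $H$ and $H'$ \emph{distinct} if no such transformation maps one to the other. The responder fraction, the subgroup proportions, the effect sizes and the angles between effects are all identified.

\subsection{Moments}

A tree $T$ is a finite connected graph without cycles, with at least one edge, taken up to isomorphism. Let $|T|$ be its number of edges and $\aut(T)$ its number of automorphisms. Place independent copies $D_v\sim H$ at its vertices and define the \emph{tree moment}
\[
t_T(H)=E\prod_{uv\text{ edge of }T}\langle D_u,D_v\rangle .
\]
Let $j(H,H')$ be the smallest $|T|$ for which $t_T(H)\ne t_T(H')$, and put $j(H,H')=\infty$ if there is no such tree. In graph limit theory, equality of all tree moments of two kernels is known as fractional isomorphism.$^{20}$

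Write $\mu=ED$ and $\Sigma=EDD^\top$. The star with $r$ edges has moment $t_r=E\langle D,\mu\rangle^r$, and the path with three edges has moment $\mu^\top\Sigma^2\mu$. In the two-component model, $t_1=\theta^2\|\delta\|^2$ and $t_2=\theta^3\|\delta\|^4$, so
\begin{equation}
\theta=t_1^2/t_2. \label{theta}
\end{equation}
For $d=1$ this is the identity behind the estimator of Jeske and Yao.

Three examples show how $j$ can behave. Below, $A$ is Bernoulli$(1/2)$ and $\varepsilon$ is an independent random sign.
\begin{enumerate}
\item If $k=1$, then $t_T=\prod_vED^{\deg v}$. For two laws with the same nonzero mean, $j$ is the first order at which their moments differ. Laws with different $|\mu|$ have $j=1$, so every finite value occurs.
\item The laws of $(A,0)$ and $(A,A-1/2)$ agree on all stars, but not on the path with three edges. Thus $j=3$, and the distribution of effects along the mean direction is not the whole story.
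\item The laws of $(A,0)$ and $(A,(1-A)\varepsilon)$ have $j=\infty$, although $\theta$ is $1/2$ for the first and $1$ for the second. For the second law, the product over edges vanishes unless all $A_v$ are equal. When they are all zero, the sign at a leaf gives the product mean zero.
\end{enumerate}

\section{Consistency and Asymptotic Normality}

Fix a tree $T$. Form $\lfloor n/|T|\rfloor$ disjoint blocks, each containing $|T|$ treated patients and $|T|$ controls, and number the patients of each arm within a block. For $I=\{i_1,\dots,i_q\}\subset\{1,\dots,|T|\}$ and $\omega=\exp(2\pi\mathrm i/q)$, put
\[
\kappa_I=\frac1q\,\mathrm{Re}\Big\{\Big(\sum_{l=1}^q\omega^lY_{i_l}\Big)^{\otimes q}-\Big(\sum_{l=1}^q\omega^lX_{i_l}\Big)^{\otimes q}\Big\},
\qquad
A_r=\sum_{\mathcal P}\bigotimes_{I\in\mathcal P}\kappa_I .
\]
Here $r\le|T|$, the sum is over partitions $\mathcal P$ of $\{1,\dots,r\}$, and $\kappa_I$ occupies the tensor positions in $I$. The use of roots of unity to obtain cumulants is due to Good.$^{21}$ Assign different blocks to the vertices of $T$, put at each vertex $v$ the tensor $A_{\deg v}$ of its block, and contract one pair of indices along each edge. Let $\hat t_T$ be the average over all assignments. For fixed $T$ it can be computed in polynomial time from inner products of the observations.

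\begin{prop}\label{est}
Under \eqref{mod} and \eqref{subg}, if $m\ge n\ge|T|(|T|+1)$, then
\[
E\hat t_T=t_T(H),\qquad \mathrm{Var}(\hat t_T)\le C\Big(\frac1n+\frac{d^{|T|}}{n^{|T|+1}}\Big).
\]
\end{prop}
Appendix A gives the proof, which uses \eqref{subg} only for $p=2|T|$.

For the converse, take $F=\N(0,I_d)$ and let $P_H$ be the law of $(Y_1,\dots,Y_n)$ when $U$ is uniformly distributed. Define the error of a test of $H$ against $H'$ as the sum of its two error probabilities, each maximized over $F$ and $U$. This error is at least $1-\TV(P_H,P_{H'})$ for every $m$. If $F$ is known to be $\N(0,I_d)$, the bound is attained, because the likelihood ratio test is rotation invariant. Define
\begin{equation}
\rho^2(H,H')=\sum_T\frac{n^{|T|+1}}{d^{|T|}}\cdot\frac{\{t_T(H)-t_T(H')\}^2}{\aut(T)} . \label{rho}
\end{equation}
There are at most $4^r$ trees with $r$ edges, and $|t_T|\le R^{2|T|}$, so the series converges when $4R^4n<d$.

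\begin{thm}\label{main}
(a) Fix $\epsilon>0$ and let $n,d\to\infty$ with $n\le d^{1-\epsilon}$. With $\Phi$ the standard normal distribution function,
\[
\sup_{H,H'\in\mathcal H}\Big|\TV(P_H,P_{H'})-\big\{2\Phi\big(\rho(H,H')/2\big)-1\big\}\Big|\to0 .
\]
Along any sequence of pairs with $\rho(H,H')\to\rho_0<\infty$, the log-likelihood ratio $\log(dP_{H'}/dP_H)$ converges in distribution under $P_H$ to $\N(-\rho_0^2/2,\rho_0^2)$.

(b) If $j(H,H')=\infty$, then $\TV(P_H,P_{H'})\le C\sqrt{n/d}$ for all $n$ and all $d\ge k$.
\end{thm}

For testing any two effect distributions, the trial is therefore asymptotically as informative as observing each $t_T(H)$ with an independent normal error of variance $\aut(T)\,d^{|T|}/n^{|T|+1}$.

\begin{thm}\label{size}
Fix distinct $H,H'\in\mathcal H$ and $\alpha\in(0,1)$, and let $j=j(H,H')$. Let $n^*(d)$ be the smallest $n=m$ for which some test of $H$ against $H'$ has error at most $\alpha$. As $d\to\infty$,
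\[
n^*(d)\asymp d^{\,j/(j+1)}\quad\text{if }j<\infty,\qquad\qquad n^*(d)\asymp d\quad\text{if }j=\infty,
\]
with constants that may depend on $H,H',\alpha$. The orders are the same if $F$ is known to be $\N(0,I_d)$.
\end{thm}
Theorems \ref{main} and \ref{size} are proved in Appendices B and C.

\section{Confidence Intervals}

Let $\mathcal H_0\subset\mathcal H$ be weakly compact and let $\psi:\mathcal H_0\to\R$ be continuous. The minimax risk is $\inf_{\hat\psi}\sup E|\hat\psi-\psi(H)|$, with the supremum over $H\in\mathcal H_0$, all $U$, and all $F$ satisfying \eqref{subg}. Coverage is required uniformly over the same set. Limits in this section are taken as $d\to\infty$. For an integer $J\ge0$, put
\[
\Omega_J=\max\{|\psi(H)-\psi(H')|:\ H,H'\in\mathcal H_0,\ j(H,H')>J\}.
\]

\begin{prop}\label{func}
If $n/d^{J/(J+1)}\to\infty$, there is an interval for $\psi(H)$ with coverage tending to one and length at most $\Omega_J+o(1)$, and the minimax risk is at most $\Omega_J/2+o(1)$. If also $n/d^{(J+1)/(J+2)}\to0$, the minimax risk converges to $\Omega_J/2$. In that case every interval with coverage $1-\alpha$ has, at some parameter value, length at least $\Omega_J$ with probability at least $1-2\alpha-o(1)$.
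\end{prop}

We now specialize to the responder fraction. Fix $0<\theta_0<1$ and $0<K_0<K_1=R$.

\begin{prop}\label{frac}
(a) \emph{One responder group.} Let $UD\in\{0,\delta\}$, with $\theta\ge\theta_0$ and $K_0\le\|\delta\|\le K_1$. For all $m\ge n$ and all $d$, the minimax risk for $\theta$ is of order
\[
\min\big\{1,\ n^{-1/2}+d\,n^{-3/2}\big\}.
\]
So is the smallest worst-case expected length of a $1-\alpha$ confidence interval, for fixed $0<\alpha<1/2$. Both orders are attained using $\hat t_1^{\,2}/\hat t_2$.

(b) \emph{Several responder groups.} Let $D$ take at most $L$ nonzero values $x_1,\dots,x_L$, with $\theta\ge\theta_0$ and $\langle x_i,x_l\rangle\ge K_0^2$ for all $i,l$. The minimax risk for $\theta$ tends to zero if and only if $n/d^{2L/(2L+1)}\to\infty$.

(c) \emph{Arbitrary effect sizes.} Let $k=1$ and let $H$ range over all distributions on $\{0\}\cup[K_0,K_1]$. If $n/d^{J/(J+1)}\to\infty$ and $n/d^{(J+1)/(J+2)}\to0$, the minimax risk for $\theta$ converges to
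\[
\Big\{1+\mathsf C_J\Big(\frac{K_1+K_0}{K_1-K_0}\Big)\Big\}^{-1},
\]
where $\mathsf C_J$ is the Chebyshev polynomial of the first kind of degree $J$.
\end{prop}
Both propositions are proved in Appendix D.

Formula \eqref{theta} keeps a meaning when the two-component model is wrong. For any $H$ with $\mu\ne0$, the Cauchy--Schwarz inequality gives $\theta\ge\theta^*=t_1^2/t_2$. The two-component law with fraction $\theta^*$ and $\|\delta\|=\|\mu\|/\theta^*$ has the same $t_1$ and $t_2$ as $H$. By Theorem \ref{main}, with $R$ enlarged if necessary, these two laws cannot be told apart when $n=o(d^{3/4})$. For $d^{2/3}\ll n\ll d^{3/4}$, the two-moment formula is thus the best lower bound on $\theta$ that a trial can certify without further information on the effects.

\section{Summary}

A trial with far fewer patients than response coordinates is informative about the distribution of treatment effects through its tree moments, and only through them. Moments of trees with $j$ edges become available at sample size $d^{j/(j+1)}$. A control arm of the same size removes the need to know $F$, at no cost in order. With a single responder group, the two-moment estimator of the responder fraction is rate optimal in every dimension. It is consistent once $n\gg d^{2/3}$, well before individual responders can be recognized.

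\section{Future Work}

The exact constant in Theorem \ref{main} is proved for known standard normal controls and $n\le d^{1-\epsilon}$. We have not determined the constant when $F$ is unknown and $m/n$ is bounded, or the optimal rates when $m\ll n$. It would also be useful to let $k$ and $R$ grow with $d$, and to cover $n\asymp d$, where cycles should enter \eqref{rho}. The estimators $\hat t_T$ were designed for ease of analysis, and their finite-sample performance remains to be studied.

\section*{Appendix A: Proof of Proposition \ref{est}}

The cumulant tensor of order $s$ of $\sum_l\omega^lY_{i_l}$ equals $\sum_l\omega^{ls}$ times that of $Y$. This factor is $0$ for $1\le s<q$ and is $q$ for $s=q$. The $q$th moment tensor of the sum is therefore $q$ times the $q$th cumulant of $Y$. The same holds for $X$, so $E\kappa_I$ is the $q$th cumulant of $UD$. The factors in each term of $A_r$ are independent, and the moment-cumulant formula gives $EA_r=E(UD)^{\otimes r}$. Independence of the blocks and $U^\top U=I$ now give $E\hat t_T=t_T(H)$.

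Each $\kappa_I$ is unchanged by a common translation of the data, so assume $EX=0$. Let $h$ be the contraction for one assignment, and let $V$ be a set of $s\ge1$ vertices. The conditional expectation of $h$ given the blocks at $V$ is unchanged if the tensor at each $v\notin V$ is replaced by $(UD_v)^{\otimes\deg v}$, with independent $D_v\sim H$. After this replacement, $h$ is a linear combination of boundedly many products $\prod_{uv}\langle\xi_{uv},\xi_{vu}\rangle$, with bounded coefficients. Here $\xi_{uv}$ is an observation from the block at $u$ if $u\in V$, and is $UD_u$ otherwise.

The two vectors in each factor are independent. By \eqref{subg}, a factor has $L^{2|T|}$ norm at most $C\sqrt d$ if both ends of its edge are in $V$, and at most $C$ otherwise. Since $T$ is a tree, at most $s-1$ edges have both ends in $V$. The inequalities of Jensen and H\"older give
\[
E\{E(h\mid\text{blocks at }V)^2\}\le Cd^{s-1}.
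\]
Two assignments that share exactly $s\ge1$ blocks thus have covariance at most $Cd^{s-1}$. Such pairs form a fraction at most $Cn^{-s}$ of all pairs. Hence $\mathrm{Var}(\hat t_T)\le C\sum_{s=1}^{|T|+1}d^{s-1}n^{-s}$, which implies the result.

\section*{Appendix B: Proof of Theorem \ref{main}}

Put $\beta=\sqrt{n/d}$. We assume $\beta\le\beta_0$ for a sufficiently small constant $\beta_0$, so $d\ge\beta_0^{-2}$ is large. Lemma \ref{approx} replaces $P_H$ by a law with explicit conditional densities. Lemmas \ref{deriv} and \ref{forest} expand these densities in tree moments, and Lemma \ref{orth} computes the covariances of the leading terms.

\subsection*{A Gaussian prior}

Let $\Gamma$ be a $d\times k$ matrix of independent $\N(0,1/d)$ entries. Let
\[
Y_a=\Gamma D_a+Z_a,\qquad a\in[n]=\{1,\dots,n\},
\]
with $D_a\sim H$ and $Z_a\sim\N(0,I_d)$, all independent. Call the law of this sample $Q_H$. In the polar decomposition $\Gamma=U(\Gamma^\top\Gamma)^{1/2}$, the factor $U$ is uniform, and
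\[
E\|\Gamma-U\|^2\le E\|\Gamma^\top\Gamma-I\|^2=k(k+1)/d .
\]
Since $\TV(\N(u,I),\N(v,I))\le\|u-v\|/2$, conditioning on $\Gamma$ and the $D_a$ gives
\begin{equation}
\TV(P_H,Q_H)\le C\beta. \label{PQ}
\end{equation}

For $S\subset[n]$, write $s=|S|$ and $S-a=S\setminus\{a\}$. Let $\bY_S$ be the $d\times s$ matrix with columns $Y_a$, $a\in S$. The singular values of a $d\times s$ standard normal matrix lie within $\sqrt s+x$ of $\sqrt d$ with probability at least $1-2e^{-x^2/2}$ (Vershynin,$^{22}$ Corollary 5.35). Thus $\|\Gamma\|$ and $\|\bY_S\|_{\op}/\sqrt d$ have bounded moments of all orders, and
\begin{equation}
\|\bY_S^\top\bY_S/d-I\|_{\op}=O(\beta)\quad\text{in every }L^p. \label{gram}
\end{equation}
Moreover, for a large constant $C_0$, the event
\[
\mathcal E_S=\{\|\Gamma\|\le C_0,\ \|\bY_S\|_{\op}\le C_0\sqrt d\}
\]
has probability at least $1-Ce^{-d}$. Note that $\mathcal E_S\subset\mathcal E_{S-a}$. For $p\ge2$, put $\|V\|_{p,S}=(E\|V\|^p1_{\mathcal E_S})^{1/p}$. We shall repeatedly use
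\begin{align}
\|V^\top Y_a\|_{p,S}&\le C\|V\|_{p,S-a}&&\text{if $V$ is a function of $\bY_{S-a}$}, \label{i1}\\
\Big\|\sum_{a\in S}Y_au_a^\top\Big\|_{p,S}&\le C\sqrt{nd}\,\max_a\|u_a\|_{p,S}&&\text{for arbitrary random $u_a$}. \label{i2}
\end{align}
The first holds because $\Gamma D_a$ is bounded on $\mathcal E_S$ and $Z_a$ is independent of $(\Gamma,\bY_{S-a})$. The second follows from the operator norm bound and Minkowski's inequality.

\subsection*{An approximation to the likelihood}

For $h\in\R^k$ and a $k\times k$ matrix $q$, let
\[
\Lambda(h,q)=\log\int e^{\langle h,x\rangle-x^\top qx/2}H(dx),\qquad \eta=\nabla_h\Lambda .
\]
The derivatives of $\Lambda$ of any fixed positive order are cumulants of bounded variables. They are therefore bounded uniformly in $h,q,H$. Define $W_\emptyset=0$ and, recursively,
\begin{equation}
W_S=\frac1d\sum_{a\in S}Y_a\,\eta\big(W_{S-a}^\top Y_a,\,W_{S-a}^\top W_{S-a}\big)^\top B_s,\qquad B_s=(I+s\Sigma/d)^{-1}. \label{rec}
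\end{equation}
Let $\hat Q_H$ be the law under which $Y_a$, given $\bY_{[a-1]}$, has distribution
\[
\hat\pi_a^H=\int\N(W_{[a-1]}x,I_d)\,H(dx).
\]
Let $\pi_a$ be the corresponding conditional distribution under $Q_H$.

\begin{lem}\label{approx}
Under $Q_H$, $E\,\KL(\pi_a\,\|\,\hat\pi_a^H)\le C/d$. Consequently, both $\TV(Q_H,\hat Q_H)$ and $\TV(P_H,\hat Q_H)$ are at most $C\beta$.
\end{lem}

\noindent\emph{Proof.} Let $M_S=E(\Gamma\mid\bY_S)$ and $v_s=E\|\Cov(\Gamma\mid\bY_S)\|^2$. In a covariance, matrices are regarded as vectors.

\emph{Step 1: replacing $\Gamma$ by its posterior mean.} Let $A$ be disjoint from $S$, with $|A|\le2$. Let $\mathbb P$ be the joint law of $(\bY_S,D_A,\bY_A)$, where $D_A=(D_a)_{a\in A}$. Let $\mathbb P'$ be the law obtained when each $Y_a$, $a\in A$, is replaced by $M_SD_a+Z_a$. Given $\bY_S$, let $\Xi,\Xi'$ be independent copies of $\Gamma-M_S$, and put $u=\sum_{a\in A}\langle\Xi D_a,\Xi'D_a\rangle$. A Gaussian integral gives $\chi^2(\mathbb P\|\mathbb P')=Ee^u-1$. We have $Eu=0$ and $Eu^2\le4R^4v_s$.

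By Cauchy--Schwarz and Jensen, $Ee^{d\|\Xi\|^2/16}\le Ee^{d\|\Gamma\|^2/4}=2^{dk/2}$. Since $|u|\le R^2(\|\Xi\|^2+\|\Xi'\|^2)$, it follows that
\[
P(|u|>x)\le2^{1+dk/2}e^{-dx/(32R^2)}.
\]
Use $e^u-1-u\le u^2e^{|u|}$, and split the expectation according to whether $|u|$ exceeds a large constant. This gives
\begin{equation}
\KL(\mathbb P\|\mathbb P')\le\chi^2(\mathbb P\|\mathbb P')\le C(v_s+1/d). \label{kl}
\end{equation}
By the chain rule and Pinsker's inequality, for every function $f$ of $D_A$ bounded by a constant,
\begin{equation}
E\big\|E_{\mathbb P}(f\mid\bY_{S\cup A})-E_{\mathbb P'}(f\mid\bY_{S\cup A})\big\|^2\le C(v_s+1/d). \label{post}
\end{equation}
Under $\mathbb P'$ and given $\bY_{S\cup A}$, the $D_a$ are independent, with means $\eta(M_S^\top Y_a,M_S^\top M_S)$.

\emph{Step 2: $v_s\le C/d$.} Let $\bD$ be the matrix with rows $D_a^\top$, $a\in S$. Given $(\bY_S,\bD)$, the matrix $\Gamma$ is normal, with covariance at most $I/d$ and mean
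\begin{equation}
\bY_S\bD(dI+\bD^\top\bD)^{-1}=d^{-1}\bY_S\bD B_s+\mathcal R. \label{reg}
\end{equation}
The remainder satisfies $\|\mathcal R\|\le\|\bY_S\|_{\op}R\sqrt s\,d^{-2}\|\bD^\top\bD-s\Sigma\|$. The last factor is $O(\sqrt s)$ in every $L^p$, so $E\|\mathcal R\|^4\le C/d^2$. The law of total covariance gives
\[
\Cov(\Gamma\mid\bY_S)\preceq I/d+2\,\Cov(d^{-1}\bY_S\bD B_s\mid\bY_S)+2\,\Cov(\mathcal R\mid\bY_S),
\]
and therefore
\[
v_s\le\frac Cd+\frac C{d^4}E\Big\{\|\bY_S\|_{\op}^4\sum_{a,a'\in S}\|\Cov(D_a,D_{a'}\mid\bY_S)\|^2\Big\}.
\]
For $a\ne a'$, apply \eqref{post} to $S-a-a'$ and $A=\{a,a'\}$, with $f=D_a$, $D_{a'}$ and $D_aD_{a'}^\top$. The conditional covariance vanishes under $\mathbb P'$, so
\[
E\|\Cov(D_a,D_{a'}\mid\bY_S)\|^2\le C(v_{s-2}+1/d).
\]
The diagonal terms are bounded, and $\mathcal E_S^c$ contributes an exponentially small amount. Hence $v_0,v_1\le C/d$ and $v_s\le C/d+C\beta^4v_{s-2}$. For small $\beta_0$, induction gives $v_s\le C/d$.

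\emph{Step 3: $\epsilon_s=E\|M_S-W_S\|^2\le C/d$.} By \eqref{rec} and \eqref{reg},
\begin{equation}
\max(\|M_S\|,\|W_S\|)\le R\sqrt n\,\|\bY_S\|_{\op}/d, \label{crude}
\end{equation}
which is at most $C\beta$ on $\mathcal E_S$. Also,
\[
M_S-W_S=\frac1d\sum_{a\in S}Y_au_a^\top B_s+E(\mathcal R\mid\bY_S),
\quad u_a=E(D_a\mid\bY_S)-\eta(W_{S-a}^\top Y_a,W_{S-a}^\top W_{S-a}).
\]
By \eqref{post} and Step 2, $E(D_a\mid\bY_S)$ is within $Cd^{-1/2}$ in $L^2$ of $\eta(M_{S-a}^\top Y_a,M_{S-a}^\top M_{S-a})$. The Lipschitz property of $\eta$, together with \eqref{i1} and \eqref{crude}, then gives $\|u_a\|_{2,S}^2\le C(1/d+\epsilon_{s-1})$. Using \eqref{i2} on $\mathcal E_S$ and \eqref{crude} on its complement, we obtain $\epsilon_s\le C/d+C\beta^2\epsilon_{s-1}$. The claim follows from $\epsilon_0=0$.

\emph{Step 4.} Take $S=[a-1]$ and $A=\{a\}$. Including $D_a$ in both distributions can only increase $\KL(\pi_a\|\hat\pi_a^H)$. Given $(\bY_S,D_a)$, the mean of $Y_a$ is $M_SD_a$. Hence
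\[
E\,\KL(\pi_a\|\hat\pi_a^H)\le\KL(\mathbb P\|\mathbb P')+\tfrac12E\|(M_S-W_S)D_a\|^2\le C/d,
\]
by \eqref{kl} and Steps 2 and 3. The chain rule, Pinsker's inequality and \eqref{PQ} complete the proof. \hfill$\square$

\subsection*{Expansion in tree moments}

For $z\in[0,1]$, define $W_\emptyset(z)=0$ and
\begin{align}
W_S(z)&=\frac1d\sum_{a\in S}Y_a\,\eta\big(zW_{S-a}(z)^\top Y_a,\,z^2W_{S-a}(z)^\top W_{S-a}(z)\big)^\top(I+zs\Sigma/d)^{-1}, \label{recz}\\
\ell_S^H(y;z)&=\Lambda\big(zW_S(z)^\top y,\,z^2W_S(z)^\top W_S(z)\big). \nonumber
\end{align}
If $H_z$ is the law of $\sqrt zD$, then recursion \eqref{rec} for $H_z$ has the solution $\sqrt z\,W_S(z)$. Thus $\ell^H_{[a-1]}(\cdot\,;z)$ is the log density of $\hat\pi_a^{H_z}$ with respect to $\N(0,I_d)$. For fixed data, these functions of $z$ are real analytic on an open interval containing $[0,1]$.

In the next three lemmas, the data have law $Q_{H_0}$ for an arbitrary $H_0\in\mathcal H$, which need not equal $H$. The vector $Z\sim\N(0,I_d)$ is independent of everything else, and $E_Z$ integrates over $Z$ alone. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\|\cdot\|_{p,S}$ for each fixed $p$, uniformly in $S,z,H,H_0$. The constant $\beta_0$ may depend on $p$ and on the order of differentiation. For use in Appendix D, we also let $H$ vary in a family $H^\vartheta(dx)\propto e^{\vartheta x_1}H(dx)$, where $x_1$ is the first coordinate of $x$.

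\begin{lem}\label{deriv}
For $i\in\{0,1\}$ and $r\ge0$,
\[
\partial_\vartheta^i\partial_z^rW_S(z)=O(\beta^{r+1}),\qquad \partial_\vartheta^i\partial_z^r\ell_S(Z;z)=O(\beta^r).
\]
\end{lem}

\noindent\emph{Proof.} For $H^\vartheta$, the function $\Lambda$ becomes $\Lambda(h+\vartheta e_1,q)-\Lambda(\vartheta e_1,0)$. Its derivatives of positive order in $(h,q,\vartheta)$ are bounded, and so is $\partial_\vartheta\Sigma$.

We prove the first assertion by induction on $i+r$, for all $p$ together. The bound \eqref{crude} holds for $W_S(z)$ and settles $i=r=0$. Given $(i,r)$ and $p$, let $x=\max_S\|\partial_\vartheta^i\partial_z^rW_S(z)\|_{p,S}$. This is finite because $\bY_S$ is bounded on $\mathcal E_S$.

Consider derivatives of order $(i',r')$ with $i'\le i$ and $r'\le r$. By induction, such a derivative of $zW_{S-a}(z)$ is $O(\beta^{r'})$, except for the top order $(i,r)$, where its $L^p$ norm is at most $C(\beta^r+x)$. By \eqref{i1} and the Leibniz rule, both arguments of $\eta$ in \eqref{recz} obey the same bounds. So does their composition with $\eta$. Indeed, in the chain rule a top-order derivative of an argument is multiplied by a bounded factor. Every other term is a bounded factor times a product of lower derivatives whose orders in $z$ add up to $r'$, and H\"older's inequality applies.

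A derivative of order $(i',r')$ of $(I+zs\Sigma/d)^{-1}$ is at most $C\beta^{2r'}$. Now \eqref{i2} gives $x\le C\beta(\beta^r+x)$, so $x\le C\beta^{r+1}$ for small $\beta_0$. The same chain rule applied to $\Lambda$ proves the second assertion. For $i=r=0$, use $|\Lambda(h,q)|\le C(\|h\|+\|q\|)$. \hfill$\square$

\medskip
A \emph{forest} $\phi$ is a nonempty disjoint union of trees, and $t_\phi$ is the product of their moments. A \emph{rooted forest} $\tau$ consists of one rooted tree, which may be a single vertex, and any number of unrooted trees. We again write $|\phi|$ and $|\tau|$ for numbers of edges. Put
\[
w_\tau=E\Big\{D_{\rm root}\prod_{uv\text{ edge of }\tau}\langle D_u,D_v\rangle\Big\}\in\R^k .
\]
Let $[\tau_1,\dots,\tau_l]$ be obtained by joining a new root to the roots of $\tau_1,\dots,\tau_l$. For $l=0$ it is a single vertex. Then
\begin{equation}
\int x\prod_i\langle w_{\tau_i},x\rangle H(dx)=w_{[\tau_1,\dots,\tau_l]},\qquad
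\int\prod_i\langle w_{\tau_i},x\rangle H(dx)=t_{[\tau_1,\dots,\tau_l]},\qquad \Sigma w_\tau=w_{[\tau]}. \label{glue}
\end{equation}
In the second identity the root is forgotten, and the value for $l=0$ is $1$.

We use the Hermite forms $\He_l(y)[v_1,\dots,v_l]=E\prod_i\langle y+\mathrm iZ',v_i\rangle$, where $Z'\sim\N(0,I_d)$. They are polynomials in the $\langle v_i,y\rangle$ and the $\langle v_i,v_{i'}\rangle$. They satisfy
\begin{align}
e^{\langle y,v\rangle-\|v\|^2/2}&=\sum_{l\ge0}\He_l(y)[v,\dots,v]/l!, \label{gen}\\
E_Z\,\He_l(Z)[v_1,\dots,v_l]\,\He_{l'}(Z)[v'_1,\dots,v'_{l'}]&=1\{l=l'\}\sum_{\varsigma}\prod_i\langle v_i,v'_{\varsigma(i)}\rangle, \label{wick}
\end{align}
where $\varsigma$ runs over the permutations of $[l]$.

\begin{lem}\label{forest}
There are vectors $g_{S,\tau}\in\R^d$ and functions $f_{S,\phi}$, depending on $\bY_S$ but not on $H$, such that the Taylor series at $z=0$ are
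\begin{equation}
W_S(z)=\beta\sum_\tau(\beta z)^{|\tau|}g_{S,\tau}w_\tau^\top,\qquad
\ell_S^H(y;z)=\sum_\phi(\beta z)^{|\phi|}f_{S,\phi}(y)\,t_\phi(H). \label{series}
\end{equation}
Each $g_{S,\tau}$ and $f_{S,\phi}(Z)$ is $O(1)$. For a rooted tree $\tau=[\tau_1,\dots,\tau_l]$, let $c(\tau)$ be the product of the factorials of the multiplicities among the $\tau_i$, and put
\begin{equation}
b_{S,\tau}(y)=\He_l(y)[g_{S,\tau_1},\dots,g_{S,\tau_l}]/c(\tau). \label{b}
\end{equation}
Then, for rooted trees $\tau$ and trees $T$,
\begin{equation}
g_{S,\tau}=\frac1{\sqrt{nd}}\sum_{a\in S}Y_a\,b_{S-a,\tau}(Y_a)+O(\beta),\qquad f_{S,T}=\sum_{\tau\to T}b_{S,\tau}. \label{g}
\end{equation}
The last sum is over the nonisomorphic rootings of $T$.
\end{lem}

\noindent\emph{Proof.} We construct the coefficients by induction on $S$, starting from $g_{\emptyset,\tau}=0$. Only finitely many forests contribute to each power of $z$. If the first expansion holds for $S$, then
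\[
zW_S(z)x=\sum_\tau(\beta z)^{|\tau|+1}g_{S,\tau}\langle w_\tau,x\rangle .
\]
Substitute this for $v$ in \eqref{gen} and integrate over $x$. By \eqref{glue},
\[
e^{\ell_S^H(y;z)}=\sum_{l\ge0}\frac1{l!}\sum_{\tau_1,\dots,\tau_l}(\beta z)^{|[\tau_1,\dots,\tau_l]|}\,\He_l(y)[g_{S,\tau_1},\dots,g_{S,\tau_l}]\;t_{[\tau_1,\dots,\tau_l]} .
\]
The constant term is $1$. The corresponding value of $\eta$ is a ratio. Its denominator is this series, and its numerator is the same series with $w$ in place of $t$.

Expand the logarithm and the ratio formally, interpreting multiplication by $t_\phi$ as disjoint union with $\phi$. This gives the second expansion in \eqref{series}, and an expansion $\sum_\tau(\beta z)^{|\tau|}b_{S,\tau}(y)w_\tau$ of $\eta$ over all rooted forests. The coefficients $f_{S,\phi}$ and $b_{S,\tau}$ are universal polynomials in $\langle g_{S,\tau'},y\rangle$ and $\langle g_{S,\tau'},g_{S,\tau''}\rangle$, where $\tau',\tau''$ have fewer edges than $\phi$ or $\tau$, respectively. A connected graph can arise only from connected $\tau_i$, and only from the linear term of the logarithm or the constant term of the reciprocal. This proves \eqref{b} and the formula for $f_{S,T}$.

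Now suppose the expansions hold for every $S-a$. Insert them in \eqref{recz}, together with
\[
(I+zs\Sigma/d)^{-1}=\sum_{i\ge0}(\beta z)^i(-\beta s/n)^i\Sigma^i .
\]
By \eqref{glue}, the first expansion holds for $S$ with
\[
g_{S,\tau}=\frac1{\sqrt{nd}}\sum_{a\in S}Y_a\sum_{i,\tau'}(-\beta s/n)^i\,b_{S-a,\tau'}(Y_a).
\]
The inner sum is over the pairs for which $i$ applications of $[\,\cdot\,]$ to $\tau'$ give $\tau$. Induction on $|\tau|$, using \eqref{i1}, \eqref{i2} and H\"older's inequality, shows that $b_{S-a,\tau}(Y_a)$ and $g_{S,\tau}$ are $O(1)$. Hence $f_{S,\phi}(Z)=O(1)$ as well. The terms with $i\ge1$ are $O(\beta)$, which proves \eqref{g}. \hfill$\square$

\begin{lem}\label{orth}
If $n\to\infty$ and $\beta\to0$, then for fixed trees $T,T'$,
\[
E_Zf_{S,T}(Z)f_{S,T'}(Z)=1\{T=T'\}\,\frac{(|T|+1)(s/n)^{|T|}}{\aut(T)}+o(1).
\]
\end{lem}

\noindent\emph{Proof.} All $\tau$ in this proof are rooted trees, and $\aut(\tau)$ counts automorphisms that fix the root. We first show that
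\begin{equation}
\Gamma^\top g_{S,\tau}=o(1),\qquad g_{S,\tau}-g_{S-a,\tau}=o(1). \label{stab}
\end{equation}
The first relation follows from \eqref{g}, since $\Gamma^\top Y_a=O(1)$. For the second, \eqref{g} expresses the difference as
\[
\frac{Y_a\,b_{S-a,\tau}(Y_a)}{\sqrt{nd}}+\frac1{\sqrt{nd}}\sum_{a'\in S-a}Y_{a'}\{b_{S-a',\tau}(Y_{a'})-b_{S-a-a',\tau}(Y_{a'})\}+O(\beta).
\]
The first term is $O(n^{-1/2})$. The second is $o(1)$ by induction on $|\tau|$, \eqref{i1} and \eqref{i2}.

Put $\gamma=1\{\tau=\tau'\}(s/n)^{|\tau|}/\aut(\tau)$. We prove by induction on $\max(|\tau|,|\tau'|)$ that
\begin{equation}
E_Zb_{S,\tau}(Z)b_{S,\tau'}(Z)=\gamma+o(1),\qquad \langle g_{S,\tau},g_{S,\tau'}\rangle=(s/n)\gamma+o(1). \label{se}
\end{equation}
For the first relation, use \eqref{wick}, the second relation for the branches $\tau_i$, and the identity $\aut(\tau)=c(\tau)\prod_i\aut(\tau_i)$. For two single vertices it is trivial.

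For the second relation, \eqref{gram}, \eqref{g} and the first part of \eqref{stab} give
\[
\langle g_{S,\tau},g_{S,\tau'}\rangle=\frac1n\sum_{a\in S}\zeta_a+o(1),\qquad \zeta_a=b_{S-a,\tau}(Z_a)\,b_{S-a,\tau'}(Z_a).
\]
Consider $E\{1_{\mathcal E_S}(\zeta_a-\gamma)(\zeta_{a'}-\gamma)\}$ for $a\ne a'$. By \eqref{stab}, replacing both $S-a$ and $S-a'$ by $S'=S-a-a'$ changes it by $o(1)$. So does then replacing $\mathcal E_S$ by $\mathcal E_{S'}$. Given $(\Gamma,\bY_{S'})$, the two centered factors are now independent. Their conditional means are $o(1)$ by the first relation in \eqref{se}. Hence $n^{-1}\sum_a(\zeta_a-\gamma)$ tends to zero in $\|\cdot\|_{2,S}$. It does so in every $\|\cdot\|_{p,S}$ because all higher norms are bounded. This proves \eqref{se}.

Finally, the orbit-stabilizer formula gives $\sum_{\tau\to T}1/\aut(\tau)=(|T|+1)/\aut(T)$. The lemma follows from \eqref{g}. \hfill$\square$

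\subsection*{Completion of the proof}

\emph{Part (b).} By Lemma \ref{forest}, $\ell^H_S(y;z)$ and $\ell_S^{H'}(y;z)$ have the same Taylor series at $z=0$. By analyticity they agree at $z=1$, so $\hat Q_H=\hat Q_{H'}$. Lemma \ref{approx} gives the bound when $\beta\le\beta_0$. For $\beta>\beta_0$ it holds with $C=1/\beta_0$.

\emph{Part (a).} Fix an integer $J\ge1/\epsilon$. Then $n\beta^{2J+2}\to0$, and trees with $|T|>J$ contribute $o(1)$ to $\rho^2$. By passing to subsequences, it suffices to treat sequences of pairs with $\rho\to\rho_0\in[0,\infty]$. Put
\[
c_T=\sqrt n\,\beta^{|T|}\{t_T(H')-t_T(H)\},\qquad\text{so that}\qquad\rho^2=\sum_{|T|\le J}c_T^2/\aut(T)+o(1).
\]
If $\rho_0=\infty$, then $\max_{|T|\le J}|c_T|\to\infty$. Proposition \ref{est}, applied with simulated normal controls, and Chebyshev's inequality give $\TV(P_H,P_{H'})\to1$.

Suppose $\rho_0<\infty$, so the $c_T$ with $|T|\le J$ are bounded. With $S=[a-1]$, write $\ell=\ell_S^H(\cdot\,;1)$, $\ell'=\ell_S^{H'}(\cdot\,;1)$ and $\Delta_a=\ell'-\ell$. Expand both functions to order $J$ in $z$. By Lemma \ref{deriv}, the remainders at $Z$ are $O(\beta^{J+1})=o(n^{-1/2})$.

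For a disconnected forest $\phi$, the difference $|t_\phi(H')-t_\phi(H)|$ is at most a constant times the largest such difference among its components. Each component has fewer edges than $\phi$. The term of $\phi$ in $\Delta_a(Z)$ is therefore $O(\beta n^{-1/2})$. It follows that
\[
\sqrt n\,\Delta_a(Z)=\sum_{|T|\le J}c_Tf_{[a-1],T}(Z)+o(1).
\]
Since $n^{-1}\sum_{s<n}(|T|+1)(s/n)^{|T|}\to1$, Lemma \ref{orth} gives $\sum_aE_Z\Delta_a(Z)^2\to\rho_0^2$ in $Q_H$-probability.

On $\mathcal E_S$ we have $\|W_S\|\le C\beta$ and $|\ell(Z)|\le R\|W_S^\top Z\|+C\beta^2$. Hence, on that event,
\begin{equation}
E_Ze^{p|\ell(Z)|}\le C\quad\text{for each fixed }p,\qquad E_Z(e^{\ell(Z)}-1)^2\le C\beta^2, \label{expo}
\end{equation}
and the same holds for $\ell'$. Under $\hat Q_H$, the variables $\xi_a=e^{\Delta_a(Y_a)}-1$ are martingale differences. By \eqref{expo} and H\"older's inequality, their conditional second and third absolute moments satisfy
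\[
E_Ze^{\ell}(e^{\Delta_a}-1)^2=E_Z\Delta_a^2+O(\beta n^{-1}+n^{-3/2}),\qquad E_Ze^{\ell}|e^{\Delta_a}-1|^3=O(n^{-3/2}).
\]
The sums of these quantities over $a$ are functions of the data. They converge to $\rho_0^2$ and $0$ in $Q_H$-probability, and hence in $\hat Q_H$-probability by Lemma \ref{approx}.

We apply the martingale central limit theorem (Hall and Heyde,$^{23}$ Corollary 3.1 and Theorem 2.23). It states that if the sum of conditional variances converges in probability to a constant $\rho_0^2$ and the conditional Lindeberg condition holds, then $\sum\xi_a$ converges in distribution to $\N(0,\rho_0^2)$. Moreover, $\sum\xi_a^2\to\rho_0^2$ and $\max|\xi_a|\to0$ in probability. Square integrability can be arranged by stopping before the sum of conditional variances exceeds $\rho_0^2+1$. Consequently,
\[
\log\frac{d\hat Q_{H'}}{d\hat Q_H}=\sum_a\log(1+\xi_a)\ \Rightarrow\ \N(-\rho_0^2/2,\rho_0^2)\qquad\text{under }\hat Q_H.
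\]
By Le Cam's first lemma, $\hat Q_H$ and $\hat Q_{H'}$ are mutually contiguous. Lemma \ref{approx} then implies that $dP_H/d\hat Q_H$ and $dP_{H'}/d\hat Q_{H'}$ tend to $1$ in probability under $\hat Q_H$, and so also under $P_H$. Thus $\log(dP_{H'}/dP_H)$ has the same limit under $P_H$. Finally,
\[
\TV(P_H,P_{H'})=E_{P_H}(1-dP_{H'}/dP_H)_+\to2\Phi(\rho_0/2)-1 .
\]

\section*{Appendix C: Proof of Theorem \ref{size}}

Let $j<\infty$. Proposition \ref{est} and Chebyshev's inequality show that $n\ge Cd^{j/(j+1)}$ suffices. If $n=\lfloor cd^{j/(j+1)}\rfloor$, then
\[
\rho^2\to c^{j+1}\sum_{|T|=j}\{t_T(H)-t_T(H')\}^2/\aut(T).
\]
For small $c$, Theorem \ref{main}(a) shows that every test eventually has error greater than $\alpha$. The same then holds for all smaller $n$.

Let $j=\infty$. Theorem \ref{main}(b) gives the lower bound. For the upper bound, let $D\sim H$ and $D'\sim H'$. There is an $r$ such that the compact set
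\[
\big\{(E(OD)^{\otimes i})_{i\le r}:\ O\text{ orthogonal}\big\}
\]
is disjoint from the corresponding set for $D'$. Otherwise, compactness would give one $O$ for which $OD$ and $D'$ share all moments. Being bounded, they would have the same law.

Fix $\epsilon>0$. On half of the data, form $S_Y-S_X+(\bar Y-\bar X)(\bar Y-\bar X)^\top$, where $S_X,S_Y$ are the sample covariance matrices. Under \eqref{subg}, sample means and covariances attain any fixed accuracy, in Euclidean and operator norm respectively, with any fixed probability below one once $n\ge Cd$. For the means this is Chebyshev's inequality, and for the covariances see Vershynin,$^{22}$ Remark 5.40. So with probability at least $1-\alpha/4$, our matrix is within $\epsilon$ of $U\Sigma U^\top$ in operator norm.

Let the columns of $V$ be its $k$ leading eigenvectors, and condition on this half of the data. On the event just described, $(I-VV^\top)U\Sigma U^\top(I-VV^\top)$ has rank at most $k$ and operator norm at most $2\epsilon$. Write $V^\top U=OP$, with $O$ orthogonal and $0\preceq P\preceq I$. Then
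\[
E\|V^\top UD-OD\|^2\le E\,D^\top(I-P^2)D=E\|(I-VV^\top)UD\|^2\le2k\epsilon .
\]
The first $r$ moments of $V^\top UD$ are therefore within $C\sqrt\epsilon$ of those of $OD$.

Multiply the other half of the data by $V^\top$. As in Appendix A, block averages of $A_1,\dots,A_r$ are unbiased for the moments of $V^\top UD$. Their variances are $O(1/n)$, since the dimension is now $k$. Decide in favor of whichever of the two compact sets is closer to these estimates. For small $\epsilon$ and $n\ge Cd$, this test has error at most $\alpha$.

\section*{Appendix D: Proof of Proposition \ref{func} and Proposition \ref{frac}}

We use the standard two-point bounds. Suppose that $|\psi(H)-\psi(H')|=\epsilon$ and $\TV(P_H,P_{H'})\le v$. Then the minimax risk is at least $\epsilon(1-v)/2$. Also, any interval with coverage $1-\alpha$ contains both values with probability at least $1-2\alpha-v$ under $H$, normal controls and uniform $U$.

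\medskip\noindent\emph{Proof of Proposition \ref{func}.} By Proposition \ref{est}, there are $\epsilon_d\to0$ such that $\max_{|T|\le J}|\hat t_T-t_T(H)|\le\epsilon_d$ with probability tending to one uniformly. Take the smallest interval containing $\psi(H')$ for all $H'\in\mathcal H_0$ with $\max_{|T|\le J}|\hat t_T-t_T(H')|\le\epsilon_d$. If there is no such $H'$, report a fixed point. Compactness and continuity bound the length by $\Omega_J+o(1)$, so the midpoint has risk at most $\Omega_J/2+o(1)$.

Under the additional condition, a pair attaining $\Omega_J$ has $\rho^2\le Cn^{J+2}/d^{J+1}\to0$. Theorem \ref{main}(a) and the two-point bounds complete the proof.

\medskip\noindent\emph{Proof of Proposition \ref{frac}(a).} The upper bound is trivial for $n<6$. Otherwise let $\hat\theta=\min(1,\hat t_1^{\,2}/\hat t_2)$ if $\hat t_2>0$, and $\hat\theta=1$ if not. Since $t_2\ge\theta_0^3K_0^4$,
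\[
|\hat\theta-\theta|\le C(|\hat t_1-t_1|+|\hat t_2-t_2|).
\]
Proposition \ref{est} bounds the risk. By Chebyshev's inequality, the interval
\[
\hat\theta\pm C\alpha^{-1/2}(n^{-1/2}+dn^{-3/2}),
\]
intersected with $[0,1]$, has coverage at least $1-\alpha$.

For the lower bound, let $\beta_1$ be a small constant. If $\beta>\beta_1$, the claimed order is $n^{-1/2}$. It follows by fixing $\delta$ and changing $\theta$ by $cn^{-1/2}$, because the data are then no more informative than the $n$ responder indicators.

Suppose $\beta\le\beta_1$. Take $k=1$ and $D=\sqrt zK_1A$, with $A\sim\text{Bernoulli}(\theta)$. Let $(\theta,z)$ lie in a fixed nondegenerate closed rectangle inside $(\theta_0,1)\times(K_0^2/K_1^2,1)$. Here $z$ is the scale parameter of \eqref{recz}, and $K_1^{-1}\log\{\theta/(1-\theta)\}$ is the tilt parameter $\vartheta$. By Lemma \ref{forest}, the term of $\ell_S(Z;z)$ that is linear in $z$ depends on the parameters only through $z\theta^2$. The remainder is
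\[
\int_0^z(z-u)\,\partial_u^2\ell_S(Z;u)\,du .
\]
By Lemma \ref{deriv}, its derivatives in $z$ and $\vartheta$ are $O(\beta^2)$. For small $\epsilon$, choose two laws $H,H'$ in this family with $z\theta^2=z'\theta'^2$ and $|\theta-\theta'|=\epsilon$. The log ratio $\Delta_a$ of $\hat\pi_a^{H'}$ to $\hat\pi_a^H$ then satisfies $\|\Delta_a(Z)\|_{4,[a-1]}\le C\beta^2\epsilon$.

For densities $\pi,\hat\pi,\hat\pi'$, the variational formula for relative entropy gives
\[
\KL(\pi\|\hat\pi')\le2\,\KL(\pi\|\hat\pi)+\log\int\hat\pi^2/\hat\pi' .
\]
Apply this to $\pi_a,\hat\pi_a^H,\hat\pi_a^{H'}$. On $\mathcal E_{[a-1]}$, the last term is at most $C(E_Z\Delta_a^4)^{1/2}$ by \eqref{expo}. By joint convexity and \eqref{crude}, it is always at most $C\beta^2\|\bY_{[a-1]}\|_{\op}^2/d$, so the complementary event contributes an exponentially small amount. Summing over $a$ and using Lemma \ref{approx}, we obtain
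\[
\KL(Q_H\|\hat Q_{H'})\le C(\beta^2+n\beta^4\epsilon^2),\qquad \TV(P_H,P_{H'})\le C(\beta+\sqrt n\,\beta^2\epsilon).
\]
Take $\epsilon=c\min(1,dn^{-3/2})$. For small $c$ and $\beta_1$, the total variation distance is at most $(1-2\alpha)/2$. Since $dn^{-3/2}\ge n^{-1/2}$ in this range, the two-point bounds give both assertions.

\medskip\noindent\emph{Proof of Proposition \ref{frac}(b).} The class is compact, and $\theta$ is continuous on it. For every responder, $\langle D,\mu\rangle\ge\theta_0K_0^2>0$. Suppose two members of the class share $t_1,\dots,t_{2L}$. The difference between their laws of $\langle D,\mu\rangle$, restricted to $(0,\infty)$, has at most $2L$ atoms and vanishing moments of orders $1,\dots,2L$. It is zero by the Vandermonde determinant. Hence $\Omega_{2L}=0$, and Proposition \ref{func} gives sufficiency.

For necessity, place the effects on a line, at distinct points $x_i\in(K_0,K_1)$, with weights $\lambda_i>0$ whose sum lies in $(\theta_0,1)$. The map
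\[
(\lambda,x)\mapsto\Big(\sum_i\lambda_ix_i^r\Big)_{r=0}^{2L-1}
\]
has a nonsingular Jacobian, because no nonzero polynomial of degree less than $2L$ has $L$ double roots. By the inverse function theorem, we can change the coordinate $r=0$, which is $\theta$, while keeping the others fixed. The resulting pair has $j\ge2L$. For any fixed $C$ and $n=\lceil Cd^{2L/(2L+1)}\rceil$, the quantity $\rho$ is bounded. By Theorem \ref{main}(a), the total variation distance stays away from $1$, and the same holds for all smaller $n$. The risk therefore stays away from zero along any subsequence on which $n/d^{2L/(2L+1)}$ is bounded.

\medskip\noindent\emph{Proof of Proposition \ref{frac}(c).} For nonnegative scalar effects, $j(H,H')>J$ if and only if the first $J$ ordinary moments agree. Let $\lambda$ be the claimed limit, and put
\[
p(x)=\lambda\,\mathsf C_J\Big(\frac{K_0+K_1-2x}{K_1-K_0}\Big).
\]
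Then $p(0)=1-\lambda$, so $|1\{x=0\}-p(x)|\le\lambda$ on $\{0\}\cup[K_0,K_1]$. Hence $\Omega_J\le2\lambda$.

The error $1\{x=0\}-p(x)$ takes the values $\lambda,-\lambda,\lambda,\dots$ at $J+2$ increasing points, namely $0$ and $J+1$ points of $[K_0,K_1]$. The divided difference on these points is a signed measure with alternating signs that annihilates all polynomials of degree at most $J$. Its normalized positive and negative parts have equal moments up to order $J$, and their responder fractions differ by $2\lambda$. Thus $\Omega_J=2\lambda$, and Proposition \ref{func} applies.

\section*{References}

\noindent
1. Jeske, D. R., and Yao, W. Sample size calculations for mixture alternatives in a control group vs.\ treatment group design. \textit{Statistics 54} (2020), 97--113.\\
2. Lubich, B., Jeske, D., and Yao, W. Method of moments confidence intervals for a semi-supervised two-component mixture model. arXiv:2107.06503 (2021).\\
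3. Rosenblatt, J. D., and Benjamini, Y. On mixture alternatives and Wilcoxon's signed-rank test. \textit{The American Statistician 72} (2018), 344--347.\\
4. Doss, N., Wu, Y., Yang, P., and Zhou, H. H. Optimal estimation of high-dimensional Gaussian location mixtures. \textit{Annals of Statistics 51} (2023), 62--95.\\
5. Ndaoud, M. Sharp optimal recovery in the two component Gaussian mixture model. \textit{Annals of Statistics 50} (2022), 2096--2126.\\
6. Chen, S. X., and Qin, Y.-L. A two-sample test for high-dimensional data with applications to gene-set testing. \textit{Annals of Statistics 38} (2010), 808--835.\\
7. Ingster, Y. I., and Suslina, I. A. \textit{Nonparametric Goodness-of-Fit Testing Under Gaussian Models.} Springer, 2003.\\
8. Kong, W., and Valiant, G. Estimating learnability in the sublinear data regime. arXiv:1805.01626 (2018).\\
9. Onatski, A., Moreira, M. J., and Hallin, M. Asymptotic power of sphericity tests for high-dimensional data. \textit{Annals of Statistics 41} (2013), 1204--1231.\\
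10. Banerjee, D., and Ma, Z. Optimal signal detection in some spiked random matrix models: likelihood ratio tests and linear spectral statistics. \textit{Annals of Statistics 50} (2022), 1910--1932.\\
11. Yu, X., Zadik, I., and Zhang, P. Counting stars is constant-degree optimal for detecting any planted subgraph. \textit{Conference on Learning Theory} (2024).\\
12. Bangachev, K., and Bresler, G. Graph quasirandomness for hypothesis testing of stochastic block models. arXiv:2504.17202 (2025).\\
13. Wee, T. L. H., and Mao, C. Cluster expansion of the log-likelihood ratio: optimal detection of planted matchings. arXiv:2512.14567 (2025).\\
14. Rush, C., Skerman, F., Wein, A. S., and Yang, D. Is it easier to count communities than find them? arXiv:2212.10872 (2022).\\
15. Skeja, A., Guti\'errez Espinoza, D., Skerman, F., and Wein, A. S. Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266 (2026).\\
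16. Talagrand, M. \textit{Mean Field Models for Spin Glasses, Volume I.} Springer, 2011.\\
17. Bayati, M., Lelarge, M., and Montanari, A. Universality in polytope phase transitions and message passing algorithms. \textit{Annals of Applied Probability 25} (2015), 753--822.\\
18. Montanari, A., and Wein, A. S. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996 (2022).\\
19. Jones, C., and Pesenti, L. Fourier analysis of iterative algorithms. arXiv:2404.07881 (2024).\\
20. Greb\'ik, J., and Rocha, I. Fractional isomorphism of graphons. \textit{Combinatorica 42} (2022), 365--404.\\
21. Good, I. J. A new formula for cumulants. \textit{Mathematical Proceedings of the Cambridge Philosophical Society 78} (1975), 333--337.\\
22. Vershynin, R. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027 (2010).\\
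23. Hall, P., and Heyde, C. C. \textit{Martingale Limit Theory and Its Application.} Academic Press, 1980.

\end{document}
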